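# Regular Parametric Optimization Problems Can Be Found Without Randomness

Claude

*Autonomous unpublished manuscript*

Genericity theorems show that almost all parametric optimization problems are regular in the sense of M. Kojima, but they give no efficient deterministic way to reach one. We show that a regular problem arbitrarily close to a given problem with polynomial data can be computed deterministically in polynomial time, for any numbers of variables, constraints and parameters. It suffices to move the coefficients into an explicit residue class, all functions being treated as polynomials of a common degree $d\ge 2$. Linear problems with a fixed number of parameters can be kept linear, by an explicit change of the cost vector and the right-hand side alone. A polynomial-time rule of this second kind for an unbounded number of parameters would yield explicit tensors of quadratic rank.

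## 0. Introduction

Path-following methods in parametric optimization assume that the problem is regular (cf. [8, 14]). The assumption is justified by genericity theorems, such as those of Spingarn and Rockafellar [21] without parameters, Jongen, Jonker and Twilt [13] for one parameter, and Pateva [17] for one-parametric linear problems. Random perturbations play the same role in recent work on bilevel problems [11]. Such theorems rest on Sard's theorem, which does not say which perturbation to take.

Trying perturbations and testing them does not help, because testing regularity is coNP-hard. Indeed, if the cost vector of a linear program in standard form is itself the parameter, regularity means that no vertex is degenerate, and [3] applies.

For linear programs with a fixed matrix the difficulty is removed by the rule of Charnes [4], which adds $(\varepsilon,\varepsilon^2,\dots)$ to the data (see also [12, 15]). This rule can fail for nonlinear dependence on a single parameter (Remark 2.6). For nonlinear problems the available degree bounds for the exceptional set are exponential. Substituting rapidly decreasing numbers then costs exponentially many digits, so one works with infinitesimals [2, 10] or with random choices [5]. We know of no earlier deterministic polynomial-time procedure for this class, even without parameters.

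Our aim is to make the genericity of regularity constructive. The results are the following.

- For each choice of dimensions and degree $d\ge2$ there are an explicit problem $G$ and an explicit modulus such that **every** problem congruent to $G$ is regular (Theorem 2.2). Hence every polynomial problem can be rounded to a regular one of degree at most $d$ in polynomial time (Corollary 2.3).
- For a linear or quadratic objective, linear constraints and $k$ parameters, a sum of $2k+1$ perturbations of Charnes' type suffices. For fixed $k$ it has polynomial length (Theorem 2.5).
- Achieving this for unbounded $k$, by changing only costs and right-hand sides, would solve an open problem on tensor rank (Remark 2.7).

Several ingredients are known. A single nondegenerate instance supplies an infinitesimal perturbation of all instances, as Seidel [19] explained, and Emiris and Canny [6] used residues modulo a prime for the orientation test. Sums of $d$-th powers with Cauchy coefficients occur in the deformations of [2, 10]. Proving smoothness from terms of different orders of magnitude is the idea of Viro's patchworking (cf. [7]). Sums of points on a curve are used for identity testing in [20]; see also [9]. The new point in Theorem 2.2 is a choice of terms that controls the constraints and the gradient of the Lagrange function together, although they share their coefficients, for all active sets and with polynomially bounded $p$-adic orders.

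The results have limits. They concern Kojima's regularity, not the smaller class of [13], and they give no inverse-polynomial distance from the nonregular problems. In Theorem 2.2 a linear function generally acquires small nonlinear terms. Whether linear problems with an unbounded number of parameters can be regularized in polynomial time and remain linear is left open.

## 1. Preliminaries

Let $n\ge1$, $k\ge0$ and $0\le l\le M$. A tuple $\sigma=(g_0,\dots,g_M)$ of polynomials in $(x,t)\in\mathrm R^n\times\mathrm R^k$ defines the problem

$$P_\sigma(t):\quad \text{minimize } g_0(x,t)\ \text{ subject to }\ g_j(x,t)=0\ \ (1\le j\le l),\qquad g_j(x,t)\le0\ \ (l<j\le M).$$

The degree of $\sigma$ is the largest total degree in $(x,t)$ of its components. As an input, $\sigma$ is given by the full list of its coefficients. Put $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=\min\{\alpha,0\}$. The Karush–Kuhn–Tucker (KKT) points are the zeros of

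$$H_\sigma(x,y,t)=\begin{cases}\nabla_xg_0+\sum_{j=1}^l y_j\nabla_xg_j+\sum_{j=l+1}^M y_j^+\nabla_xg_j\\ -g_j&1\le j\le l\\ y_j^--g_j&l<j\le M.\end{cases}$$

A *face* is obtained by imposing, for each $j>l$, one of the conditions $y_j\ge0$, $y_j=0$, $y_j\le0$. On a face, $H_\sigma$ is a polynomial mapping of the coordinates that are not fixed.

**Definition 1.1** ([14, 17]). The problem $\sigma$ is *regular* if, on every face, this mapping has a Jacobi matrix of rank $n+M$ at each of its zeros in the face.

For $J\subseteq\{1,\dots,M\}$ and $\emptyset\ne I\subseteq\{0\}\cup J$ consider the system

$$S(I,J):\qquad \sum_{i\in I}y_i\nabla_xg_i(x,t)=0,\qquad g_j(x,t)=0\quad(j\in J).$$

**Definition 1.2.** The problem $\sigma$ is *completely regular* if every system $S(I,J)$ has a Jacobi matrix, with respect to $(x,t,y_I)$, of rank $n+|J|$ at each complex solution with $y_I\ne0$.

Both properties are preserved when all $g_j$ are multiplied by the same positive number.

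**Lemma 1.3.**

a) *Suppose that whenever $0\in I$, the system $S(I,J)$ with $y_0$ fixed at $1$ has a Jacobi matrix of rank $n+|J|$ at all real solutions. Then $\sigma$ is regular.*

b) *A completely regular problem satisfies the hypothesis of* a). *Moreover, at every point the gradients $\nabla_{(x,t)}g_j$ of the vanishing constraints are linearly independent.*

c) *In a regular problem these gradients are linearly independent at every KKT point.*

Proof. a) On a face with the condition $y_j\le0$, the variable $y_j$ occurs only in the component $y_j-g_j$. Deleting this component and this variable does not affect fullness of the rank. Up to signs, what remains is a system $S(I,J)$ with $y_0=1$.

b) The gradient equations are linear and homogeneous in $y_I$. At a solution with $y_0=1$, the column of $y_0$ is therefore a combination of the other $y$-columns and can be dropped. If $\sum_{j\in J}y_j\nabla_{(x,t)}g_j=0$ with $y\neq0$ at a common zero of these $g_j$, then $(x,t,y)$ solves $S(J,J)$ and the rows of the constraints are dependent, a contradiction.

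c) Take the smallest face containing the point. The rows $(-\nabla_{(x,t)}g_j,0)$ of all vanishing constraints occur in its Jacobi matrix. ∎

**Remark 1.4.** Let $p$ be a prime. The $p$-adic order extends to a valuation $\operatorname{ord}$ on the algebraic numbers, with $\operatorname{ord}p=1$ and $\operatorname{ord}0=\infty$. We call a number *integral*, a *unit* or *small* if its order is $\ge0$, $=0$ or $>0$, respectively. The integral numbers modulo the small ones form a field of characteristic $p$, and a bar denotes reduction to this field. A vector is *primitive* if it is integral and its reduction is nonzero. In a vanishing sum, the least order is attained at least twice.

**Lemma 1.5.** *Let $X=\{\alpha\in\mathrm R^a:\exists\zeta\in\mathrm R^b\ \ \Psi(\alpha,\zeta)\}$, where $\Psi$ is a Boolean combination of sign conditions on integer polynomials of degree at most $D\ge2$ with coefficients of at most $\beta$ bits. Then $X$ has a quantifier-free description by integer polynomials of degree $D^{O(b)}$ with coefficients of $\beta D^{O(ab)}$ bits. These bounds do not depend on the number of polynomials in $\Psi$.*

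Proof. See [2], Theorem 14.16.

## 2. Construction of regular problems

Fix $n,k,M$ and $d\ge2$. Put

$$L=M+k+1,\qquad N=(M+n)L+1,$$

$$W_0=\emptyset,\qquad W_e=\{(e-1)L+1,\dots,eL\}\quad(1\le e\le M+n).$$

Let $p$ be the least prime greater than $\max\{d,2(n+N)\}$. For $0\le i\le M+k$ and $1\le r\le n+N$, let $C_{ir}\in\{1,\dots,p-1\}$ be the inverse of $i+r$ modulo $p$. By Cauchy's determinant formula,

$$\text{every square submatrix of } C \text{ is nonsingular modulo } p.\tag{1}$$

With a homogenizing variable $t_0$ and $\tau=(t_0,\dots,t_k)$ define

$$\varphi_j(x)=\sum_{a=1}^nC_{ja}x_a^d,\qquad \lambda_r(y)=\sum_{j=0}^MC_{jr}y_j,\qquad \mu_r(\tau)=\sum_{b=0}^kC_{br}t_b .$$

**Definition 2.1.** The *model problem* $G=(G_0,\dots,G_M)$ is obtained by setting $t_0=1$ in

$$G_j=\varphi_j(x)+\sum_{w\in W_j}p^w\mu_w(\tau)^d+\sum_{a=1}^n\ \sum_{w\in W_{M+a}}p^wC_{j,n+w}\,x_a\,\mu_w(\tau)^{d-1}.$$

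**Theorem 2.2.** *Let $\sigma$ have degree at most $d$ and integer coefficients, each congruent modulo $p^N$ to the corresponding coefficient of $G$. Then $\sigma$ is completely regular, and hence regular.*

Proof. Fix $I$ and $J$, and put $y_j=0$ for $j\notin I$. Write each $g_j$ as a form of degree $d$ in $(x,\tau)$. Number the equations of $S(I,J)$ by $e\in J\cup\{M+1,\dots,M+n\}$. Their left-hand sides are

$$\begin{aligned}F_j&=\varphi_j(x)+\sum_{w\in W_j}p^w\mu_w^d+R_j&&(j\in J),\\ F_{M+a}&=d\,x_a^{d-1}\lambda_a+\sum_{w\in W_{M+a}}p^w\lambda_{n+w}\,\mu_w^{d-1}+R_{M+a}&&(1\le a\le n).\end{aligned}\tag{2}$$

Here $R_j$ is an integer polynomial divisible by $p^{ML+1}$, and $R_{M+a}$ is one divisible by $p^N$. In both cases

$$R_e\ \text{ is divisible by }\ p^{eL+1}.\tag{3}$$

By the Nullstellensatz it suffices to check the rank at solutions with algebraic coordinates. Take such a solution, and rescale $(x,\tau)$ and $y$ so that both become primitive. By homogeneity this does not change the rank. Since $t_0\ne0$, Euler's identity expresses the column of $t_0$ through the columns of $x$ and $t$. It is thus enough to show that the Jacobi matrix of (2) with respect to $(x,\tau,y_I)$ has full row rank.

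*Position of the solution.*

Reduction of (2) gives $\varphi_j(\bar x)=0$ for $j\in J$ and $\bar x_a^{d-1}\lambda_a(\bar y)=0$ for all $a$. Suppose that $\bar x$ has nonempty support $A$. The first equations and (1) give $|A|\ge|J|+1\ge|I|$. The second equations then say that at least $|I|$ of the forms $\lambda_a$ vanish at the nonzero vector $\bar y$, which is supported in $I$. This contradicts (1).

Hence $\bar x=0$ and $\tau$ is primitive. Write $x=\rho z$ with $\rho$ small and $z$ primitive; if $x=0$, take $\rho=0$ and any primitive $z$. From now on regard the $F_e$ as polynomials in $(\rho,z,\tau,y_I)$, and denote our solution by $Q$. By the chain rule it suffices to prove full row rank in these variables.

*The small factors.*

Call the functions

$$\rho,\qquad z_a,\qquad \varphi_j(z)\ \ (j\in J),\qquad \lambda_r(y),\qquad \mu_r(\tau)$$

*factors*. A factor is small if its value at $Q$ is small. We claim that the reduced gradients at $Q$ of the small factors are linearly independent. The four groups of variables can be treated separately, and the claim is trivial for $\rho$.

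By (1), at most $|I|-1\le M$ of the $\lambda_r$ and at most $k$ of the $\mu_r$ are small, and their reduced gradients are independent.

Now let $A$ be the support of $\bar z$, and let $J'$ be the set of $j\in J$ for which $\varphi_j(z)$ is small. The small coordinates are the $z_a$ with $a\notin A$. The submatrix $\bar C_{J',A}$ annihilates the nonzero vector $(\bar z_a^d)_{a\in A}$. By (1), $|J'|<|A|$ and its rows are independent. The matrix $(\partial\varphi_j/\partial z_a)_{j\in J',a\in A}$ arises from $C_{J',A}$ by multiplying the columns by the units $dz_a^{d-1}$. This proves the claim.

The matrix of gradients of the small factors therefore has an integral right inverse. So for each small factor $f$ there is an integral vector $\xi_f$ such that

$$\nabla f(Q)\,\xi_f=1,\qquad \nabla f'(Q)\,\xi_f=0\quad\text{for every other small factor } f'.$$

For a polynomial $\Psi$ put $\delta_f\Psi=f(Q)\,\nabla\Psi(Q)\,\xi_f$. Let $T$ be a constant times a product of powers of factors, and let $\kappa\ge0$ be the exponent of $f$ in $T$. The product rule gives

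$$\delta_fT=(\kappa+\eta)\,T(Q)\quad\text{with }\eta\text{ small}.\tag{4}$$

Indeed, $f$ contributes $\kappa T(Q)$ and the other small factors contribute nothing. A factor which is a unit at $Q$ contributes an integral multiple of $f(Q)T(Q)$.

*The leading terms.*

Apart from $R_e$, the polynomial $F_e$ is a sum of *terms*. These are its *head*, which is $\rho^d\varphi_j(z)$ or $d\rho^{d-1}z_a^{d-1}\lambda_a$, and one term of weight $w$ for each $w\in W_e$. Every factor other than $\rho$ occurs in at most one term of the whole system. Its exponent there is $1$, $d-1$ or $d$, and so is a unit.

Let $\theta_e$ be the least order at $Q$ of the terms of $F_e$, and call the terms of this order *leading*. At most $M+k<L$ of the forms $\lambda_r,\mu_r$ are small. Hence for some $w\in W_e$ the term of weight $w$ has no small factor, and

$$\theta_e\le w\le eL.$$

By (3), $R_e(Q)$ and all $\delta_fR_e$ have order greater than $\theta_e$. Since $F_e(Q)=0$, there are at least two leading terms.

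Call $e$ *ordinary* if some leading term of $F_e$ contains a small factor other than $\rho$, and choose such a factor $f_e$. By (4),

$$\operatorname{ord}\delta_{f_e}F_e=\theta_e,\qquad \operatorname{ord}\delta_{f_e}F_{e'}>\theta_{e'}\quad(e'\ne e).\tag{5}$$

Suppose that $e$ is not ordinary. A leading term of weight $w$ then has order exactly $w$, so there is at most one such term. The leading terms are thus the head and one term of weight $w\in W_e$. Comparing their orders gives

$$d\operatorname{ord}\rho\in W_e\quad\text{if } e\le M,\qquad\qquad (d-1)\operatorname{ord}\rho\in W_e\quad\text{if } e>M.$$

The sets $W_e$ are disjoint, and $d\operatorname{ord}\rho\le ML<(d-1)\operatorname{ord}\rho$ is impossible. So at most one equation is not ordinary. If there is one, put $f_e=\rho$ for it. Its head is its only term containing $\rho$, and (4) yields

$$\operatorname{ord}\delta_\rho F_e=\theta_e,\qquad \operatorname{ord}\delta_\rho F_{e'}\ge\theta_{e'}\quad(e'\neq e).\tag{6}$$

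*The rank.*

Consider the square matrix $(\delta_{f_{e'}}F_e)$ with rows $e$ and columns $e'$. Divide row $e$ by the value of a leading term of $F_e$. By (5) and (6) the result is integral. Its reduction has nonzero diagonal entries, and its nonzero off-diagonal entries all lie in one column. The matrix is therefore nonsingular. Its columns are linear combinations of the columns of the Jacobi matrix at $Q$, which consequently has full row rank. ∎

**Corollary 2.3.** *Given $d\ge2$, a problem $\sigma$ of degree at most $d$ with rational coefficients, and a rational $\varepsilon\in(0,1)$, one can compute deterministically in polynomial time a completely regular problem of degree at most $d$ whose coefficients differ from those of $\sigma$ by at most $\varepsilon$. The numbers $n,k,M,d$ are all part of the input. The new coefficients are binary fractions with*

$$\log_2(1/\varepsilon)+O\big((M+n)(M+k+1)\log(M+n+k+d)\big)$$

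*digits after the point.*

Proof. By Bertrand's postulate, $p\le2\max\{d,2(n+N)\}$. So $p$, $C$ and the coefficients of $G$ modulo $p^N$ can be computed in polynomial time. Let $D$ be the least power of $2$ with $D\ge p^N/\varepsilon$. Replace each coefficient of $\sigma$ by a nearest number $u/D$ for which the integer $u$ is congruent modulo $p^N$ to the corresponding coefficient of $G$. The change is at most $p^N/D\le\varepsilon$. Theorem 2.2 applies to $D$ times the new problem. ∎

The theorem also provides one direction of perturbation for all problems. If $\sigma$ has integer coefficients and degree at most $d$, then $\sigma+p^{-r}G$ is completely regular for every integer $r\ge N$, however large the coefficients of $\sigma$ are.

**Corollary 2.4.** *Let $k=0$. In the problem computed in Corollary 2.3, the active gradients are linearly independent at every feasible point. Every local minimizer satisfies strict complementarity and the second-order sufficient condition.*

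Proof. The first assertion is Lemma 1.3 b). It implies that a local minimizer has multipliers, and that the Hessian of the Lagrange function is positive semidefinite on the tangent space of the active constraints. Let $J$ be the active set. Let $I$ consist of $0$, the equations and the inequalities with positive multiplier. With $y_0=1$, the system $S(I,J)$ has $n+|I|-1$ unknowns and rank $n+|J|$. Hence $I=\{0\}\cup J$, which is strict complementarity. The Jacobi matrix is then the bordered Hessian. It is nonsingular, so the Hessian is nonsingular, and thus positive definite, on the tangent space. ∎

Nie [16] proved that these three conditions at all global minimizers imply finite convergence of Lasserre's hierarchy, provided the constraints satisfy the archimedean condition. Corollary 2.4 secures the three conditions without a random choice.

We now turn to perturbations of the kind used in [17]. For $q\in\mathrm R^{n+M}$ put

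$$\sigma_q=\Big(g_0-\sum_{a=1}^nq_ax_a,\ \ g_1-q_{n+1},\ \dots,\ g_M-q_{n+M}\Big).$$

**Theorem 2.5.** *For every $k$ there is an integer $c_k$ with the following property. Let $g_0$ have degree at most $2$ in $x$, and let $g_1,\dots,g_M$ have degree at most $1$ in $x$. Suppose that all $g_j$ have degree at most $s$ in $t\in\mathrm R^k$ and integer coefficients of at most $h$ bits. Put $E=(n+M+s+h+2)^{c_k}$ and*

$$q_i=\sum_{c=0}^{2k}\varepsilon^{\,iE^c},\qquad i=1,\dots,n+M.$$

*Then $\sigma_q$ is regular for every $\varepsilon\in(0,2^{-E}]$.*

For fixed $k$ this gives arbitrarily small regularizing perturbations in polynomial time. Rational data are handled by clearing denominators. For $k=0$ the formula is that of Charnes.

Proof. For $\alpha\in\mathrm R^{2k+1}$ put $q_i(\alpha)=\sum_{c=0}^{2k}\alpha_c^i$. Fix $I\ni0$ and $J$, and set $y_0=1$. The system $S(I,J)$ of $\sigma_{q(\alpha)}$ has the form

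$$\Phi(u,t):=B(t)u+b(t)=q'(\alpha),\qquad u=(x,y_{I\setminus\{0\}}).$$

Here $q'$ is a subvector of $q$, and we index its components as in $q$. Let $X$ be the set of $\alpha$ for which the rank is deficient at some real solution. By Lemma 1.3 a) we have to show that the point $\alpha_c=\varepsilon^{E^c}$ lies outside $X$.

*A witness depending on few numbers.*

If $\alpha\in X$, there are a solution $(u,t)$ and a vector $\eta\ne0$ with

$$\eta^TB(t)=0,\qquad \eta^T\,\partial\Phi/\partial t_r(u,t)=0\quad(r=1,\dots,k).\tag{7}$$

By Cramer's rule, the left kernel of $B(t)$ has a basis whose entries are zeros or signed minors of $B(t)$. If this basis has more than $k+1$ vectors, the span of any $k+1$ of them still contains a nonzero solution of the last $k$ equations in (7). We may therefore assume

$$\eta=\sum_c\zeta_c\,\eta^{(c)}(t),\tag{8}$$

with at most $k+1$ such vectors $\eta^{(c)}(t)$ and with one $\zeta_c$ equal to $1$. The field $\mathbb Q(\eta)$ then has transcendence degree at most $2k$.

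*The set $X$ has no interior.*

Suppose that the coordinates of some $\alpha\in X$ are algebraically independent over $\mathbb Q$. For each $c$ there is a derivation of the field $\mathrm R$ which sends $\alpha_c$ to $1$ and the other coordinates of $\alpha$ to $0$. Apply it to $\Phi(u,t)=q'(\alpha)$ and multiply by $\eta^T$. The left-hand side vanishes by (7), so

$$\sum_i i\,\eta_i\,\alpha_c^{i-1}=0 .$$

All $2k+1$ numbers $\alpha_c$ are thus algebraic over $\mathbb Q(\eta)$, a contradiction. Since points with algebraically independent coordinates are dense, $X$ has no interior.

*An explicit point outside $X$.*

We have $\alpha\in X$ if and only if there are $(t,\zeta)\in\mathrm R^{2k+1}$ and one of finitely many choices of minors in (8) such that:

- $\eta\neq0$ and $\eta^TB(t)=0$;
- the system consisting of $\Phi(u,t)=q'(\alpha)$ and the last $k$ equations of (7) is solvable in $u$.

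The latter system is linear in $u$. Its solvability is a Boolean combination of conditions on the minors of its augmented matrix. For fixed $k$, all polynomials in $(\alpha,t,\zeta)$ occurring here have degree and coefficient length polynomial in $n+M+s+h$. By Lemma 1.5 we can choose $c_k$ so that $X$ is described without quantifiers by nonzero integer polynomials of degree less than $E$, with coefficients of absolute value at most $2^{E-2}$.

Each point of $X$ is a zero of one of these polynomials, for otherwise it would be an interior point. Substitute $\alpha_c=\varepsilon^{E^c}$ into such a polynomial. Distinct monomials become distinct powers of $\varepsilon$. After division by the lowest power, we obtain a nonzero integer plus a remainder of absolute value at most

$$2^{E-2}\,\frac{\varepsilon}{1-\varepsilon}\le\frac12 .$$

So the polynomial does not vanish, and the point lies outside $X$. ∎

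**Remark 2.6.** *The single perturbation $q_i=\varepsilon^i$ does not suffice for $k=1$.*

Proof. Consider

$$\min\{-x:\ x\le0,\ \ x\le t^2-t^3,\ \ x\le t^2-t^4\}.$$

After the perturbation $q=(\varepsilon,\varepsilon^2,\varepsilon^3,\varepsilon^4)$, the point $x=\varepsilon^2$ is optimal for $t=\varepsilon$, and all three constraints vanish there. Three gradients in the $(x,t)$-plane are dependent. By Lemma 1.3 c), the perturbed problem is not regular for any $\varepsilon>0$. ∎

**Remark 2.7.** *Suppose that a deterministic polynomial-time algorithm finds a rational $q$ with all $|q_i|\le\frac12$ and $\sigma_q$ regular, for every rational $\sigma$ that is linear in $x$ and of degree at most $2$ in $t$, with $k$ part of the input. Then rational $r\times r\times r$ tensors of real rank at least $r^2/3$ can be constructed in time polynomial in $r$.*

Proof. Let $r\ge2$, and let $R$ be the largest integer less than $r^2/3$. Take variables $x_{ic}$ and parameters $t_{ia},t'_{ib}$, where $1\le i\le R$ and $1\le a,b,c\le r$. Let the objective be zero and the constraints be

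$$\sum_{i=1}^R t_{ia}t'_{ib}x_{ic}=0,\qquad -1\le x_{ic}\le1 .$$

Let $(q_{abc})$ be the part of $q$ that perturbs the $r^3$ equations, and suppose that this tensor has rank at most $R$. After rescaling a decomposition, the perturbed equations have a solution with all $|x_{ic}|\le\frac12$. For these parameter values the perturbed linear program has a nonempty bounded feasible set, so it has a KKT point. There the $r^3$ equations have dependent gradients, because they involve only $3rR<r^3$ variables and parameters. This contradicts Lemma 1.3 c). ∎

To our knowledge, only lower bounds linear in $r$ are known for such explicit tensors (cf. [1]). The reduction follows the idea of Raz's elusive functions [18]. The same equations, with all parameters treated as variables, show that the same obstacle arises for cubic problems without parameters, if linear independence of the active gradients is to be achieved by the perturbation $\sigma_q$ alone. Theorem 2.2 avoids the obstacle by also changing the coefficients of higher order.
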